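# How Well Can Multiway Comparisons Rank Everyone? Minimax Full Ranking in the Plackett–Luce Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the full order of $n$ players from random games among $J$ players, where each game reports its first $t$ finishers according to the Plackett–Luce model. Chen, Gao and Zhang (2022) found the minimax rate under Kendall's tau for pairwise games, and left the rate and an optimal algorithm for the Plackett–Luce model open. The multiway problem has a new difficulty: weak players may almost never be reported, so their skills cannot be estimated. We determine the minimax rate for every fixed $J$ and $t$, every sample size and every skill vector, and attain it with a nearly linear-time algorithm that does not know the skills. For evenly spaced skills, the rate depends on the number $J-t$ of players that a game leaves unranked, with a transition at $J-t=3$. Beyond this value the weakest players determine the risk. A second algorithm attains the sharp exponent and leading constant when the spacing tends to zero and the information about each player diverges, however slowly.

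## 1 Introduction

Many preference data sets compare more than two alternatives at once. A customer picks one product from a shelf, a race reports its podium, and an annotator orders several responses. The standard model for such data is due to Luce (1959) and Plackett (1975). Its statistical theory mostly concerns the estimation of skill parameters that lie in a bounded range.

Recovering the whole order is a different task. If the players are well enough separated to be ordered, their skills may span a wide range, and most games are then foregone conclusions. Chen, Gao and Zhang (2022) solved this problem for pairwise games and evenly spaced skills. In their Section 6, they name the minimax rate and the construction of optimal algorithms under the Plackett–Luce model as important open problems.

Their theory assumes that every player meets many more than $\log n$ close opponents. The analogous assumption is very restrictive for multiway games. When only the winner is reported, a game says little about a weak player unless *all* participants are weak. The strongest players can therefore be ordered accurately long before the weakest have won a single game.

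**Our contributions.** We answer both questions for uniformly random games, with no lower bound on the information about any player.

1. We characterize the minimax risk for every skill vector and sample size, up to constant factors in the risk and the sample size (Theorem 3.1). The matching algorithm only counts and sorts.

2. We evaluate the rate for evenly spaced skills (Corollary 3.2). With $N$ games and $u=J-t\ge4$ unranked players per game, there is a regime with rate $n(n/N)^{2/u}$ that has no pairwise counterpart.

3. We obtain the sharp error probability for close, well-observed pairs (Theorem 3.3). This gives the exact exponent and leading constant of the risk whenever such pairs dominate it.

**Technical novelty.** The first algorithm never estimates a skill. It estimates each player's expected number of points by correcting the points predicted by a provisional ranking. The correction is unbiased for every provisional ranking, and its variance comes only from mispredicted games. We show that a weak accuracy guarantee confines these games to those that are uncertain under the true skills, up to a controlled excess. This yields a stronger guarantee, and the argument can be iterated. No union bound over players is taken, so no logarithm is lost.

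### 1.1 Disclaimers and Limitations

The game size $J$ is fixed, and our constants grow quickly with it. Games are sampled independently. We do not treat the design in which each edge of a sparse random hypergraph is replayed many times, which is the design of Chen, Gao and Zhang when $J=2$. When poorly observed or widely separated pairs dominate the risk, we obtain the rate but not its sharp constants.

### 1.2 Related Work

**Full ranking from pairwise games.** Chen, Gao and Zhang (2022) consider skills with spacing $\beta\ge1/n$, where each pair meets $L$ times with probability $p$. They obtain the rate $\exp(-\Theta(Lp\beta))$ for $Lp\beta>1$, with a sharp exponent, and $\min\{n,(Lp\beta)^{-1/2}\}$ otherwise. Their upper bound requires $p/\beta\gg\log n$ and $L\gg\log n$. We use their minimax formulation and, like them, convert pairwise decisions into a ranking.

**Estimation in the Plackett–Luce model.** Hajek, Oh and Xu (2014) give minimax rates for the skills. Jang et al. (2017) study top-$K$ recovery, while Fan et al. (2025) and Han and Xu (2025) study entrywise estimation and inference. For pairwise games, recent entrywise bounds cover general graphs (Han, Luo and Xu, 2026; Yang and Ma, 2026). These results assume a bounded skill range or deteriorate exponentially with it, and they do not give the Kendall risk.

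**Counting and multistage sorting.** Shah and Wainwright (2018) analyze ranking by win counts. Mao, Weed and Rigollet (2018) refine such counts over about $\log\log n$ rounds in the noisy sorting model, reaching the optimal rate up to logarithmic factors. Our first algorithm has this multistage form. Its correction is an augmented inverse-probability estimator (Robins, Rotnitzky and Zhao, 1994). Our second algorithm learns a score function on a separate sample, as in Bickel (1982).

**Uncertain sets.** Qiao and Wang (2025) amplify a weak excess-risk guarantee for the logistic loss by comparing the uncertain set of the fitted function with that of the truth. Lemma B.1 is a step of the same kind for rankings.

## 2 Problem Setup

Fix $J\ge2$ and $1\le t\le J-1$, and put $u=J-t$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $J$ unless stated otherwise. The standard normal distribution function is $\Phi$.

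**Skills and ranks.** There are $n\ge J$ players and an arbitrary skill vector $\theta_1\le\dots\le\theta_n$. An unknown permutation $r$ gives player $i$ the rank $r_i$ and the skill $\theta_{r_i}$. Rank $1$ is the weakest. In formulas and proofs we label the players by their ranks. The algorithms do not see these labels.

**Data generation.** We observe a Poisson number of independent games, with known mean $N$. Each game is played by a uniformly random set $S$ of $J$ players, so each set plays at rate $\lambda=N/\binom nJ$.

A game has $t$ *stages*. At each stage one remaining player is chosen, with probability proportional to $e^{\theta_k}$ for player $k$, and is removed. We observe $S$ and the ordered list of chosen players. Thus $t=1$ is the multinomial logit choice model, and $t=J-1$ reveals the whole finishing order.

**Risk.** The normalized Kendall loss and the minimax risk are
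$$
\mathsf K(\hat r,r)=\frac1n\sum_{i<j}\mathbf 1\{(\hat r_i-\hat r_j)(r_i-r_j)<0\},\qquad
\mathcal R(\theta)=\inf_{\hat r}\max_r\mathbb E\,\mathsf K(\hat r,r).
$$
The infimum allows the estimator to know $\theta$. Our algorithms do not know it.

**Points.** A player chosen at stage $a$ receives $t+1-a$ points, and unranked players receive none. Let $s_i$ be the points of player $i$ in a game, and let $b_i$ be the expected total points of $i$ over the sample. Define
$$
H_{ij}=|b_i-b_j|\,\min\{1,|\theta_i-\theta_j|\}.
$$

## 3 Main Results

Section 3.1 gives the general rate and an algorithm attaining it. Section 3.2 evaluates the rate for evenly spaced skills, and Section 3.3 sharpens the constants.

### 3.1 Counting upsets is minimax optimal

For a provisional ranking $\sigma$, let $s_i^\sigma(S)$ be the points that $i$ would receive if $S$ finished in the order predicted by $\sigma$. The predicted total depends only on the rank $\sigma_i$:
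$$
\lambda\sum_{S\ni i}s_i^\sigma(S)=A(\sigma_i),\qquad
A(k)=\lambda\sum_{a=u}^{J-1}(a-u+1)\binom{k-1}{a}\binom{n-k}{J-1-a}.
$$

**Algorithm 1.** Let $T=\lceil\log_2\log_2(N+4)\rceil$. Independently assign each game to batch $h\in\{1,\dots,T\}$ with probability $f_h=2^{h-T-1}$, and discard the rest. Start from $\hat b=0$. For $h=1,\dots,T$, let $\sigma$ sort $\hat b$ increasingly, breaking ties arbitrarily, and update
$$
\hat b_i\leftarrow A(\sigma_i)+\frac1{f_h}\sum_{\text{games of }i\text{ in batch }h}\big(s_i-s_i^\sigma(S)\big).
$$
Return the ranking $\hat r$ that sorts the final $\hat b$.

The expected running time is $O(N+Tn\log n)$.

**Theorem 3.1.** *For every $n$, $N$ and $\theta$, the output of Algorithm 1 satisfies*
$$
\frac1{4n}\sum_{i<j}e^{-4tH_{ij}}\ \le\ \mathcal R(\theta)\ \le\ \max_r\mathbb E\,\mathsf K(\hat r,r)\ \le\ \frac6n\sum_{i<j}e^{-cH_{ij}}.
$$

The proof is in Appendix B. The theorem allows ties, clusters, large gaps and players who are never chosen. Since $H_{ij}$ is proportional to $N$, Algorithm 1 with $CN$ games has at most $24$ times the risk of the best procedure that has $N$ games and knows $\theta$.

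### 3.2 Unranked players change the rate

We now take the skill class of Chen, Gao and Zhang:
$$
\beta\le\theta_{k+1}-\theta_k\le C_0\beta\quad\text{for all }k,\qquad 1/n\le\beta\le1. \tag{1}
$$
Put
$$
m=\frac1\beta,\qquad w=n\beta,\qquad \Gamma=\frac{N}{nw^u}.
$$
Up to constants, $m$ is the number of players close to a given one, $w$ is the skill range, and $\Gamma$ is the Fisher information about the weakest player. For $u\ge2$, let $\bar w=\min\{w,(m^2/\Gamma)^{1/(u-1)}\}$.

**Corollary 3.2.** *Assume (1) and $n\ge8J$. If $N\le n$, then $\mathcal R(\theta)\asymp n$. If $N\ge n$, then $\mathcal R(\theta)$ has the following order, with constants depending only on $J$ and $C_0$.*

| | $\Gamma\le1$ | $1\le\Gamma\le m^2$ | $\Gamma\ge m^2$ |
|---|---|---|---|
| $u=1$ | $\dfrac{n^2}{N}$ | $\dfrac m{\sqrt\Gamma}$ | $e^{-\Theta(\Gamma/m^2)}$ |
| $u=2$ | $\dfrac mw\Big(\dfrac{\log(2\bar w\sqrt\Gamma)}\Gamma+\sqrt{\dfrac{\bar w}\Gamma}\Big)$ | $\dfrac{m\sqrt{\bar w}}{w\sqrt\Gamma}$ | $w^{-1}e^{-\Theta(\Gamma/m^2)}$ |
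| $u=3$ | $\dfrac mw\Big(\Gamma^{-2/3}+\dfrac{\log 2\bar w}{\sqrt\Gamma}\Big)$ | $\dfrac{m\log2\bar w}{w\sqrt\Gamma}$ | $w^{-1}e^{-\Theta(\Gamma/m^2)}$ |
| $u\ge4$ | $n\Big(\dfrac nN\Big)^{2/u}$ | $\dfrac m{w\sqrt\Gamma}$ | $w^{-1}e^{-\Theta(\Gamma/m^2)}$ |

The calculation is in Appendix C.

**Comparison with pairwise games.** With $N\asymp Lpn^2$, the last two entries of the first row are the rates of Chen, Gao and Zhang. They remain valid whenever a game reveals its whole order. If the skill range is bounded, all four rows agree. The dependence on $u$ therefore appears only when the range grows.

**The transition at $u=3$.** The information about the player of rank $k\ge m$ grows like $k^{u-1}$. In the middle column, that player's rank error consequently decays like $k^{-(u-1)/2}$, which is summable exactly when $u>3$. For $u\ge4$ in the first column, about $n(n/N)^{1/u}$ players at the bottom cannot be ordered accurately, and their inversions dominate the risk.

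### 3.3 Learning the score gives sharp constants

For a pair $i\ne j$, let $\mathcal I$ be the Fisher information matrix of the sample after both skills are replaced by their average. Define
$$
I_{ij}=\mathcal I_{ii}+\mathcal I_{jj}-2\mathcal I_{ij},\qquad z_{ij}=\tfrac12|\theta_i-\theta_j|\sqrt{I_{ij}}.
$$
For a close pair, a test that knows every other player's skill errs with probability about $\Phi(-z_{ij})$. We imitate this test.

Call a stage *single* if exactly one of $i,j$ remains, and write $R$ for the set of other remaining players. For a function $p(R)\in[0,1]$, define the following statistic of a game:
$$
\phi_p=\mathbf 1\{i\text{ is chosen}\}-\mathbf 1\{j\text{ is chosen}\}-\sum_{\text{single stages}}\pm\,p(R). \tag{2}
$$
The sign is $+$ when $i$ remains and $-$ when $j$ remains.

**Algorithm 2.** The parameters are $\delta,\varepsilon\in(0,1)$, with $1/\varepsilon$ an integer. Randomly split the games into four batches with probabilities $\delta/6,\delta/6,\delta/6$ and $f=1-\delta/2$.

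1. Run Algorithm 1 on batch 1, with $N$ replaced by $\delta N/6$. Let $\hat b$ be $6/\delta$ times its final vector, and let $\sigma$ be its ranking.

2. Let $U_i$ be $6/\delta$ times the number of games of $i$ in batch 2 with $s_i\ne s_i^\sigma(S)$.

3. For each pair, put $W=U_i+U_j$. If $|\hat b_i-\hat b_j|\ge\varepsilon W$, decide the pair by $\sigma$. Otherwise *test* it as follows.
   - The *bin* of player $k$ is the integer nearest to $\big(\hat b_k-\frac12(\hat b_i+\hat b_j)\big)/(\varepsilon W)$, clipped to $[-\varepsilon^{-2},\varepsilon^{-2}]$. The *cell* of a set $R$ is the multiset of its members' bins.
   - Among the single stages of batch 3 in a cell, let $\hat\pi$ be the fraction at which $i$ or $j$ is chosen. Use $0$ for an empty cell.
   - Declare $i$ stronger if the sum $Y$ of $\phi_{\hat\pi}$ over batch 4 is positive, and $j$ stronger otherwise.

4. Rank the players by the number of pairwise decisions they win.

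**Theorem 3.3.** *For every $\delta\in(0,1)$ there are $\varepsilon,\kappa,c_\delta,C_\delta>0$, depending only on $\delta$ and $J$, with the following property. For any $n,N,\theta$, let $\mathcal C$ be the set of pairs with $|\theta_i-\theta_j|\le1/\kappa$ and $I_{ij}\ge\kappa$. Then*
$$
\mathcal R(\theta)\ge\frac{1-\delta}n\sum_{\{i,j\}\in\mathcal C}\Phi\big(-(1+\delta)z_{ij}\big),
$$
*and Algorithm 2 satisfies*
$$
\max_r\mathbb E\,\mathsf K(\hat r,r)\le\frac{1+\delta}n\sum_{\{i,j\}\in\mathcal C}\Phi\big(-(1-\delta)z_{ij}\big)+\frac{C_\delta}n\sum_{\{i,j\}\notin\mathcal C}e^{-c_\delta H_{ij}}.
$$
*Under (1), if $\beta\to0$ and $\Gamma\to\infty$, the second term is negligible compared with the first.*

The proof is in Appendix D. Algorithm 2 runs in polynomial time. The bounds identify the leading constant in the polynomial regime and the exponent in the exponential regime. The information $\Gamma$ may diverge arbitrarily slowly relative to $n$.

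## 4 Conclusion

The minimax risk of full ranking in the Plackett–Luce model is determined by the difficulty of exchanging two players, even when many skills cannot be estimated. Repeatedly counting upsets attains this risk up to constants, and a learned score test makes the constants sharp for close, well-observed pairs. Over a wide skill range, the number of players left unranked in a game determines the form of the rate. The dependence on a growing game size remains open.

## A Technical Lemmas

### A.1 Poisson sums and rare events

Randomly assigned batches are independent Poisson processes. Let $X$ be the sum of a function $\phi$, with $|\phi|\le B$, over a Poisson process of finite intensity $P$. Then $\mathbb EX=\int\phi\,dP$ and $\operatorname{Var}X=\int\phi^2dP$. We use the Bernstein and Berry–Esseen inequalities in the form
$$
\mathbb P(X-\mathbb EX\ge x)\le\exp\Big(-\frac{x^2}{2\operatorname{Var}X+2Bx/3}\Big),\qquad
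\sup_x\Big|\mathbb P\Big(\frac{X-\mathbb EX}{\sqrt{\operatorname{Var}X}}\le x\Big)-\Phi(x)\Big|\le\frac{CB}{\sqrt{\operatorname{Var}X}}.
$$

**Lemma A.1.** *Let $\mu$ be a measure on a finite set, let $E_\omega$ be arbitrary events, and let $y\ge1$. With probability at least $1-e^{-y}$,*
$$
\mu\{\omega:E_\omega\text{ occurs}\}\le e\int\mathbb P(E_\omega)^{1/y}d\mu.
$$
*Also, if $g\ge0$ and $\mu\{g\le x\}\le C(D+x)$ for all $x\ge0$, then $\int e^{-g/h}d\mu\le C(D+h)$ for all $h>0$.*

*Proof.* Minkowski's inequality bounds the $L^y$ norm of the left side by the integral, and Markov's inequality gives the first claim. For the second, write $\int e^{-g/h}d\mu=\int_0^\infty\mu\{g\le hx\}e^{-x}dx$. ∎

### A.2 Properties of the Plackett–Luce model

A *slot* of player $i$ is a pair $\omega=(S,a)$ with $S\ni i$ and $1\le a\le t$. Let $q_\omega(x)$ be the probability that $i$ finishes among the first $a$ in $S$ when its skill is replaced by $x$. Write $q_\omega=q_\omega(\theta_i)$. Summing over the slots of $i$, we have $b_i=\lambda\sum_\omega q_\omega$, and we define
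$$
D_i=\lambda\sum_\omega q_\omega(1-q_\omega).
$$
The *pivot* $k(\omega)$ is the $a$-th highest-ranked member of $S\setminus\{i\}$. The *margin* of the slot is $g_\omega=|b_{k(\omega)}-b_i|$.

**Lemma A.2.**

*(a) Changing each skill by at most $h$ changes the probability of each outcome of a game by a factor between $e^{-2th}$ and $e^{2th}$.*

*(b) For every slot and every $x$,*
$$
c\le q_\omega(\theta_{k(\omega)})\le1-c,\qquad
q_\omega(x)(1-q_\omega(x))\le C\min\big\{q_\omega'(x),\,e^{-|x-\theta_{k(\omega)}|}\big\}.
$$

*(c) We have $b_1\le\dots\le b_n$. For any $i,j$, put $\Delta=|\theta_i-\theta_j|$ and $g=|b_i-b_j|$. Then*
$$
\lambda\sum_{\omega\text{ of }i}|q_\omega(\theta_j)-q_\omega|\le g,\qquad |D_i-D_j|\le g,\qquad D_j\ge e^{-4t\Delta}D_i,
$$
$$
cD_i\min\{1,\Delta\}\le g\le2D_i(e^{2t\Delta}-1).
$$
*In particular, $g^2/(D_i+g)\ge cH_{ij}$.*

*(d) For every $y\ge0$, $\ \lambda\,\#\{\omega\text{ of }i:g_\omega\le y\}\le C(D_i+y)$.*

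*Proof.* (a) Each of the $t$ choice probabilities changes by a factor of at most $e^{2h}$.

(b) Generate the finishing order by independent exponential clocks of rates $e^{\theta_k}$. Any order sorted by decreasing skill has probability at least $1/J!$. When $x=\theta_{k(\omega)}$, such an order can place $i$ just before or just after the pivot. This gives the first claim.

Let $y_1\ge\dots\ge y_{J-1}$ be the opponents' skills, so $y_a=\theta_{k(\omega)}$. Given the order in which the opponents finish, let $\Lambda_l$ be their total remaining rate just before the $l$-th of them finishes. Put $\pi_l=e^x/(e^x+\Lambda_l)$. Then
$$
1-q_\omega(x)=\mathbb E\prod_{l\le a}(1-\pi_l),\qquad
q_\omega'(x)=\mathbb E\Big[\prod_{l\le a}(1-\pi_l)\sum_{l\le a}\pi_l\Big].
$$
In the sorted order, $e^{y_l}\le\Lambda_l\le Je^{y_l}$. Keeping only this order gives
$$
q_\omega'(x)\ge c\min\{1,e^{x-y_a}\}\prod_{l\le a}\min\{1,e^{y_l-x}\}.
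$$

If $x\le y_a$, finishing among the first $a$ requires beating one of the $a$ strongest opponents. Hence $q_\omega(x)\le ae^{x-y_a}$, which proves the second claim in this case.

If $x>y_a$, let $h<a$ be the number of opponents with skill at least $x$. Missing the first $a$ places requires losing to some $a-h$ weaker opponents. If $\xi$ is the clock of $i$, a fixed set $B$ of opponents all finish before $i$ with probability at most
$$
\mathbb E\prod_{l\in B}(e^{y_l}\xi)=|B|!\prod_{l\in B}e^{y_l-x}.
$$
Thus $1-q_\omega(x)\le C\prod_{h<l\le a}e^{y_l-x}$, which proves the claim again.

(c) Match each slot $\omega$ of $i$ with a slot $\omega'$ of $j$ by exchanging the two labels. Suppose $\theta_j\ge\theta_i$. We pass from $q_\omega$ to $q_{\omega'}$ by raising the skill of $i$ to $\theta_j$ and then lowering that of $j$ to $\theta_i$. By the clock representation, $q_\omega\le q_\omega(\theta_j)\le q_{\omega'}$. These inequalities reverse if $\theta_j\le\theta_i$.

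Therefore $b$ is nondecreasing and $g=\lambda\sum_\omega|q_{\omega'}-q_\omega|$. This gives the first two bounds. Part (a), applied to $q_\omega$ and $1-q_\omega$, gives the third bound and the upper bound on $g$.

By (b), the logit of $q_\omega(x)$ increases at rate at least $c$. Hence $|q_\omega(\theta_j)-q_\omega|\ge q_\omega(1-q_\omega)(1-e^{-c\Delta})$, which gives the lower bound on $g$.

(d) Consider the slots with $g_\omega\le y$ whose pivot is ranked above $i$. Let $j$ be the highest-ranked player with $b_j\le b_i+y$. By (b), $q_\omega(\theta_j)\ge c$ and $q_\omega\le1-c$. Consequently
$$
c\le\big(q_\omega(\theta_j)-q_\omega\big)+q_\omega(1-q_\omega)/c.
$$
Sum this inequality and use (c). Pivots ranked below $i$ are handled in the same way with $1-q_\omega$. ∎

## B Proof of Theorem 3.1

### B.1 A weak guarantee controls the upsets

Call a random vector $\hat b$ *$\rho$-accurate* if, for all $k$ and $y\ge0$,
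$$
\mathbb P\big(|\hat b_k-b_k|>\sqrt{\rho D_ky}+\rho y\big)\le3e^{-y}.
$$
Only $y\ge1$ needs to be checked. For $B\ge D_k$ and $0\le\eta\le1$, the choice $y=\eta^2B/(4\rho)$ gives
$$
\mathbb P(|\hat b_k-b_k|>\eta B)\le3e^{-\eta^2B/(4\rho)}. \tag{3}
$$
For a pair with $g=|b_i-b_j|$, apply (3) to both players with $B=D_i+g$:
$$
\mathbb P\Big(\max_{k\in\{i,j\}}|\hat b_k-b_k|>\frac g4\Big)\le6\exp\Big(-\frac{g^2}{64\rho(D_i+g)}\Big)\le6e^{-cH_{ij}/\rho}. \tag{4}
$$
The same bounds hold for the probability that sorting $\hat b$ inverts the pair. They are trivial when $g=0$.

Define the upset rate of a fixed ranking by
$$
V_i(\sigma)=\lambda\sum_{S\ni i}\mathbb P\big(s_i\ne s_i^\sigma(S)\mid S\big).
$$

**Lemma B.1.** *Every ranking satisfies $V_i(\sigma)\ge D_i/t$. If $\sigma$ sorts a $\rho$-accurate vector, then for every $y\ge1$,*
$$
\mathbb P\big(V_i(\sigma)>C(D_i+\rho y)\big)\le e^{-y}.
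$$

*Proof.* For $\omega=(S,a)$, let $h_\omega^\sigma$ indicate that $\sigma$ places $i$ among the first $a$ in $S$. Let $h_\omega$ be the same indicator for the true ranking. For each $S$, the upset probability lies between the maximum and the sum over $a$ of $|q_\omega-h_\omega^\sigma|$. Since $|q_\omega-h_\omega^\sigma|\ge q_\omega(1-q_\omega)$, the lower bound follows.

Lemma A.2(b) gives $|q_\omega-h_\omega|\le Cq_\omega(1-q_\omega)$, so
$$
V_i(\sigma)\le CD_i+\lambda\,\#\{\omega:h_\omega^\sigma\ne h_\omega\}.
$$
Slots with $g_\omega\le D_i$ contribute at most $CD_i$, by Lemma A.2(d).

If $h_\omega^\sigma\ne h_\omega$, then $\sigma$ inverts $i$ with some $l\in S$ that is the pivot or lies beyond the pivot as seen from $i$. Such a player has $|b_l-b_i|\ge g_\omega$. For $g_\omega>D_i$, (4) therefore gives
$$
\mathbb P(h_\omega^\sigma\ne h_\omega)\le6Je^{-g_\omega/(128\rho)}.
$$
Lemma A.1, with mass $\lambda$ on each slot, and Lemma A.2(d) complete the proof. ∎

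### B.2 From weak to strong accuracy

**Lemma B.2.** *Suppose a round of Algorithm 1 starts from a $\rho$-accurate vector with $\rho\ge1$, and uses a batch of probability $f$. Its output is $(C\sqrt\rho/f)$-accurate.*

*Proof.* Condition on the earlier batches. The new $\hat b_i$ has mean $b_i$, variance at most $t^2V_i(\sigma)/f$, and summands bounded by $t/f$. By Bernstein's inequality and Lemma B.1, with probability at least $1-3e^{-y}$ its error is at most
$$
C\sqrt{(D_i+\rho y)y/f}+Cy/f\le C\sqrt{D_iy/f}+C\sqrt\rho\,y/f.\qquad∎
$$

Since $0\le b_i\le tN$, the initial vector is $\rho_0$-accurate with $\rho_0=t(N+4)$. After $T$ rounds,
$$
\log\rho_T\le\sum_{h=0}^{T-1}2^{-h}\log(C2^{h+1})+2^{-T}\log\rho_0\le C.
$$
The final vector is thus $C$-accurate. Summing (4) over all pairs proves the upper bound in Theorem 3.1.

### B.3 The lower bound

Fix ranks $i<j$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the sample under two permutations that differ by exchanging these ranks. Put
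$$
e_{ij}=\tfrac12\int\min\{d\mathbb P,d\mathbb P'\}.
$$
This number does not depend on the other ranks. Every output misorders the two players under exactly one of the two permutations. Averaging over a uniform permutation gives
$$
\mathcal R(\theta)\ge\frac1n\sum_{i<j}e_{ij}. \tag{5}
$$

Let $P_S,P_S'$ be the two outcome distributions for the set $S$. Le Cam's inequality $\int\min\{d\mathbb P,d\mathbb P'\}\ge\frac12(\int\sqrt{d\mathbb P\,d\mathbb P'})^2$, applied to the independent Poisson counts, gives
$$
e_{ij}\ge\frac14\exp\Big(-\lambda\sum_S\sum_o\big(\sqrt{P_S(o)}-\sqrt{P_S'(o)}\big)^2\Big).
$$
Use the identity $(\sqrt p-\sqrt{p'})^2=|p-p'|\tanh(\frac14|\log(p/p')|)$ and Lemma A.2(a). The inner sum is at most $2t\min\{1,\theta_j-\theta_i\}\,\mathrm{TV}(P_S,P_S')$.

Couple the two games by rescaling the same exponential clocks. The points of one exchanged player can only rise, and those of the other can only fall. If neither changes, the reported list is unchanged. Over the whole sample, each player's expected change has size $b_j-b_i$. Hence $\lambda\sum_S\mathrm{TV}(P_S,P_S')\le2(b_j-b_i)$, and $e_{ij}\ge\frac14e^{-4tH_{ij}}$. ∎

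## C Proof of Corollary 3.2

Constants in this appendix may depend on $C_0$.

**The size of $D_k$.** Consider a slot of player $k$ with pivot $l$. By Lemma A.2(a,b), its weight $q_\omega(1-q_\omega)$ is at most $Ce^{-|k-l|/m}$, and is at least $c$ if $|k-l|\le4Jm$.

Such a slot is specified by $a\le t$, by $a-1$ further players above $l$, and by $J-1-a\ge u-1$ further players below $l$. There are therefore at most $Cn^{t-1}l^{u-1}$ of them. When $l\ge2J$ there are at least $cn^{t-1}l^{u-1}$: take $a=t$ if $l\le n/2$, and $a=1$ otherwise.

At least $cm$ pivots $l\ne k$ satisfy both $|k-l|\le4Jm$ and $l\ge\max\{2J,c(k+m)\}$. Summing over pivots gives
$$
D_k\asymp\lambda n^{t-1}m(k+m)^{u-1}\asymp\Gamma(1+k/m)^{u-1}.
$$
Lemma A.2(c) gives $b_{k+1}-b_k\asymp D_k/m$. Thus, for $k=l-h<l$,
$$
H_{kl}\asymp D_l\min\{h/m,\ h^2/m^2\}. \tag{6}
$$

**The contribution of one player.** For $l\ge2$, let $E_l=\sum_{k<l}e^{-\gamma H_{kl}}$, where $\gamma$ is either exponent constant in Theorem 3.1. The right side of (6) reaches $1$ at $h\asymp m(D_l^{-1/2}+D_l^{-1})$, and grows at least linearly afterwards. Therefore
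$$
E_l\asymp\min\{l,\ m(D_l^{-1/2}+D_l^{-1})\}\quad\text{if }D_l=O(m^2),\qquad
E_l\asymp e^{-\Theta(D_l/m^2)}\quad\text{if }D_l\ge cm^2.
$$

**Summing over players.** If $N\le n$, then $m/D_l\ge cn$, so $\sum_lE_l\asymp n^2$.

If $\Gamma\ge m^2$, the sum has order $ne^{-\Theta(\Gamma/m^2)}$ for $u=1$, and $me^{-\Theta(\Gamma/m^2)}$ for $u\ge2$.

In the remaining case, put $x_0=\max\{1,\Gamma^{-1/u}\}$, and set $\bar w=w$ if $u=1$. Then $x_0\le\bar w$. Players above rank $2m\bar w$ contribute $O(m\bar w)$, which is dominated by the contribution of those below. Splitting the latter at rank $2mx_0$ and comparing with an integral gives
$$
\sum_lE_l\asymp m^2\left[x_0\min\{x_0,\Gamma^{-1/2}x_0^{(1-u)/2}+\Gamma^{-1}x_0^{1-u}\}+\int_{x_0}^{\bar w}\Big(\frac1{\sqrt{\Gamma x^{u-1}}}+\frac1{\Gamma x^{u-1}}\Big)dx\right].
$$
The first term in brackets has order $\Gamma^{-2/u}$ for $\Gamma\le1$, and $\Gamma^{-1/2}$ for $\Gamma\ge1$. Evaluating the integral and dividing by $n=mw$ gives the table. ∎

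## D Proof of Theorem 3.3

Fix a pair with $i$ ranked above $j$. Write $\Delta=\theta_i-\theta_j$, $g=b_i-b_j$, $D=D_i$, $I=I_{ij}$, $z=z_{ij}$ and $H=H_{ij}$. Constants with subscript $\delta$ may also depend on $\varepsilon$, which will be chosen as a function of $\delta$ and $J$.

### D.1 The local likelihood expansion

Assume $\Delta\le1$. Let $P$ be the intensity of games under the true skills. Let $Q$ be the intensity when both $i$ and $j$ have skill $x=(\theta_i+\theta_j)/2$. Put
$$
\pi(R)=\Big(1+\sum_{k\in R}e^{\theta_k-x}\Big)^{-1},\qquad\phi=\phi_\pi.
$$
Under $Q$, the statistic $\phi$ is the sum over stages of the conditionally centered variables $\mathbf 1\{i\text{ chosen}\}-\mathbf 1\{j\text{ chosen}\}$. Let $v$ be the sum of their conditional variances. Then $|\phi|\le t$, $v\le t$ and
$$
I=\int\phi^2dQ=\int v\,dQ.
$$

Passing from $Q$ to $P$ exponentially tilts each stage by $\Delta/2$. A bounded centered variable of variance $s^2$ has log moment generating function $\frac12h^2s^2(1+O(|h|))$ for $|h|\le1$. Hence
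$$
\log\frac{dP}{dQ}=\frac\Delta2\phi-\frac{\Delta^2}8v\,(1+O(\Delta)),\qquad
\Big\|\frac{dP}{dQ}-1-\frac\Delta2\phi\Big\|_{L^2(Q)}\le C\Delta^2\sqrt I. \tag{7}
$$
Exchanging the two skills changes the sign of the linear term.

**Lemma D.1.** *The Fisher information about $\theta_i$ is of order $D_i$. If $\Delta\le1$, then $I\asymp D$.*

*Proof.* In a game on $S$, the information is $\sum_a\mathbb E[p_a(1-p_a)]$. Here $p_a$ is the conditional probability of choosing $i$ at stage $a$, and is zero once $i$ has been removed. The $a$-th term is at most $\min\{q_\omega,1-q_\omega\}$ for $\omega=(S,a)$.

Conversely, the Cramér–Rao inequality and Lemma A.2(b) bound the information below by
$$
\frac{q_\omega'(\theta_i)^2}{q_\omega(1-q_\omega)}\ge cq_\omega(1-q_\omega)
$$
for each $a$. This proves the first claim.

Under $Q$ we have $\mathcal I_{ii}=\mathcal I_{jj}$ and $-\mathcal I_{ii}\le\mathcal I_{ij}\le0$. The second claim now follows from Lemma A.2(a). ∎

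### D.2 The lower bound

Let the pair belong to $\mathcal C$. For a sample of intensity $Q$, put $X=I^{-1/2}\sum\phi$ and $\bar v=I^{-1}\sum v$. The intensities have equal total mass, so (7) gives
$$
e_{ij}\ge\tfrac12\,\mathbb E\exp\big(-z|X|-(1+C/\kappa)z^2\bar v/2\big).
$$
We have $\mathbb E|X|\le1$ and $\mathbb E\bar v=1$. If $z\ge2/\delta$ and $C/\kappa\le\delta$, Jensen's inequality gives
$$
e_{ij}\ge\tfrac12e^{-(1+\delta)^2z^2/2}\ge\Phi(-(1+\delta)z).
$$

Suppose instead that $z\le2/\delta$. As $\kappa\to\infty$, the variable $X$ converges to a standard normal $G$ by Berry–Esseen, and $\operatorname{Var}\bar v\le t/I\to0$. Both convergences are uniform over pairs in $\mathcal C$. The lower bound on $e_{ij}$ therefore converges uniformly to
$$
\tfrac12e^{-z^2/2}\,\mathbb Ee^{-z|G|}=\Phi(-z).
$$
For large $\kappa$ it is at least $(1-\delta)\Phi(-z)$. Now apply (5).

### D.3 The histogram learns the score

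Rescaling the result of Appendix B.2 shows that the vector in Step 1 is $\rho$-accurate with $\rho=C/\delta$.

**Distant pairs are rarely tested.** Lemma B.1 and Bernstein's inequality give $W\le C(D+g)$, except with probability $C_\delta e^{-c_\delta g}$. Suppose $\Delta>C_1\varepsilon$, where $C_1\varepsilon\le1$. Lemma A.2(c) then gives $\varepsilon W\le Cg/C_1$. Fix $C_1$, depending only on $J$, so that this is at most $g/2$. By (4),
$$
\mathbb P(\text{the pair is tested})\le C_\delta e^{-c_\delta H}\qquad\text{if }\Delta>C_1\varepsilon. \tag{8}
$$

For the remaining pairs, define $\hat\pi$ and $Y$ whether or not the test is used. If $W=0$, set $\hat\pi=0$.

**Lemma D.2.** *Let $\varepsilon$ be sufficiently small and $\Delta\le C_1\varepsilon$. With probability at least $1-C_\delta e^{-c_\delta D}$ over the first three batches,*
$$
W\asymp D,\qquad\int(\phi_{\hat\pi}-\phi)^2dQ\le\zeta^2I,\qquad\text{where }\zeta=C\varepsilon^{1/(24t)}.
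$$

*Proof.* We may assume that $D$ exceeds a large constant depending on $\delta$ and $\varepsilon$, since otherwise the probability bound is vacuous.

Write $g_k=|b_k-b_i|$. Call $k$ *well placed* if $|\hat b_k-b_k|\le\varepsilon(D+g_k)$, and *misplaced* otherwise. By (3),
$$
\mathbb P(k\text{ is misplaced})\le3e^{-\varepsilon^2(D+g_k)/(4\rho)}. \tag{9}
$$
By (9), Lemma B.1 and Bernstein's inequality, we may assume that $i,j$ are well placed and $W\asymp D$. The constants in $W\asymp D$ depend only on $J$. Since $g\le C\varepsilon D$, every well-placed $k$ satisfies
$$
\hat b_k-\tfrac12(\hat b_i+\hat b_j)=b_k-b_i+O(\varepsilon(D+g_k)). \tag{10}
$$

*Step 1: few stages have a small margin.* Let $\mu(R)$ be the expected number of single stages with other remaining players $R$. Let $g(R)=g_k$ for the highest-ranked $k\in R$. We claim that
$$
\mu\{R:g(R)\le y\}\le C(D+y). \tag{11}
$$
Since $P\asymp Q$ and $Q$ is symmetric in $i,j$, it suffices to count the stages where $i$ remains.

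Consider stage $a$ of a game on $S$, and put $\omega=(S,a)$. The highest-ranked remaining opponent is ranked no lower than the pivot. Thus $g(R)\le y$ requires $b_{k(\omega)}\le b_i+y$. Slots with $g_\omega\le y$ are covered by Lemma A.2(d).

For the other slots, $b_{k(\omega)}<b_i-y$. Let $l$ be the lowest-ranked player with $b_l\ge b_i-y$, and lower the skill of $i$ to $\theta_l$. Every history in which $i$ is not chosen becomes at least as likely. If $g(R)\le y$, then $i$ also loses stage $a$ with probability at least $1/2$. The original probability of such a stage is therefore at most
$$
2(1-q_\omega(\theta_l))\le C\big(q_\omega(1-q_\omega)+|q_\omega(\theta_l)-q_\omega|\big),
$$
where we used $q_\omega(\theta_l)\ge c$. Summing with Lemma A.2(c) proves (11).

*Step 2: a bin nearly determines the odds.* Put $\tau=\log(1/\varepsilon)/(12t)$, and let $k$ be well placed.

If $|\theta_k-\theta_i|\le\tau$, Lemma A.2(c) gives $g_k\le2\varepsilon^{-1/6}D$ and $D_k\ge\varepsilon^{1/3}D$. By (10), the bin of $k$ is not one of the two extreme bins. Any well-placed $l$ in that bin has
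$$
|b_k-b_l|\le C\varepsilon(D+g_k)\le C\sqrt\varepsilon\,D_k.
$$
Hence $|\theta_k-\theta_l|\le C\sqrt\varepsilon$.

If $|\theta_k-\theta_i|>\tau$, then $g_k\ge cD$. By (10), the bin of $k$ has the sign of $\theta_k-\theta_i$.

Let $\psi(s)=1/(1+e^{-s})$. The two cases show that $\psi(\theta_k-x)$ varies by $O(\varepsilon^{1/(12t)})$ over the well-placed players of one bin. Differentiation shows that $\pi(R)$ is $1$-Lipschitz in each of these quantities.

Call $R$ *clean* if all its members are well placed. With $\alpha=C\varepsilon^{1/(12t)}$, we conclude that:

- the values of $\pi$ on two clean sets in the same cell differ by at most $\alpha$;
- $\pi(R)\le\alpha$ if $R$ contains a well-placed player in the top bin.

*Step 3: misplaced players matter little.* By (10), there is $B=CD/\varepsilon$ such that every well-placed player with $b_k-b_i>B$ lies in the top bin. Call $R$ *bad* in either of these cases:

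- $g(R)\le B$ and $R$ has a misplaced member;
- $g(R)>B$ and $R$ has a misplaced member $k$ with $g_k\ge g(R)$.

If $R$ is not bad, then it is clean or its highest-ranked member is well placed and in the top bin.

Take $y=\varepsilon^3D/(4\rho)\ge1$. By (9),
$$
\mathbb P(R\text{ is bad})^{1/y}\le3Je^{-1/\varepsilon}\big(\mathbf 1\{g(R)\le B\}+e^{-g(R)/(\varepsilon D)}\big).
$$
Lemma A.1 and (11) show that, except with probability $e^{-y}$, the bad sets have total $\mu$-mass at most $Ce^{-1/\varepsilon}D/\varepsilon\le C\varepsilon D$.

*Step 4: approximation.* We define a function $\pi^\circ$ that is constant on cells. Set it to zero on cells that contain the top bin or have no clean set. On any other cell, take the value of $\pi$ at one clean set, and round it to $0$ or $1$ if it is within $2\alpha$ of that number.

By Step 2, every set that is not bad satisfies $(\pi^\circ-\pi)^2\le6\alpha\,\pi(1-\pi)$. Lemma D.1 gives $\int\pi(1-\pi)d\mu\le CD$. Together with Step 3,
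$$
\int(\pi^\circ-\pi)^2d\mu\le C\alpha D.
$$

Let $\pi^P(R)$ be the true probability that the remaining member of the pair is chosen, given a single stage with other players $R$. Then $|\pi^P-\pi|\le C\Delta\,\pi(1-\pi)$. Its cell average $\bar\pi$ is its best approximation in $L^2(\mu)$ among functions constant on cells. The triangle inequality gives $\int(\bar\pi-\pi)^2d\mu\le C\alpha D$.

*Step 5: estimation.* Condition on batches 1 and 2. There are at most $M=(2\varepsilon^{-2}+2)^J$ cells. A cell determines $|R|$, so each game contributes at most one stage to it. A cell of mass $\mu_0$ therefore receives a Poisson number of stages with mean $\delta\mu_0/6$. Given that number, the successes are binomial with parameter $\bar\pi$.

Put $s=\varepsilon D/M$. If $\mu_0\le s$, then $\mu_0(\hat\pi-\bar\pi)^2\le s$ always. Otherwise the cell receives at least $\delta\mu_0/12$ stages, except with probability $e^{-c\delta s}$. Hoeffding's inequality then gives the same bound, except with probability $2e^{-c\delta s}$.

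A union bound over the cells yields $\int(\hat\pi-\bar\pi)^2d\mu\le\varepsilon D$. Finally, (2) and Cauchy–Schwarz give
$$
\int(\phi_{\hat\pi}-\phi)^2dQ\le C\int(\hat\pi-\pi)^2d\mu\le C\alpha I.\qquad∎
$$

### D.4 Putting the decisions together

The pairwise decisions need not be transitive. To preserve the leading constant, we compare them with an auxiliary ranking.

**The auxiliary ranking.** Let $\ell_k$ be the derivative of a game's log-likelihood in $\theta_k$, at the true skills. Set $\Psi_1=0$ and
$$
\Psi_{k+1}-\Psi_k=\begin{cases}\frac f2(\theta_{k+1}-\theta_k)I_{k,k+1},&\theta_{k+1}-\theta_k\le1,\\ b_{k+1}-b_k,&\text{otherwise.}\end{cases}
$$
Let $\tilde r$ sort the variables $Z_k=\Psi_k+\sum_{\text{batch }4}\ell_k$, and write $Z=Z_i-Z_j$. Lemmas A.2(c) and D.1 give $\mathbb EZ\ge cg$ and $\operatorname{Var}Z\le C(D+g)$. By Bernstein's inequality, every pair satisfies
$$
\mathbb P(Z\le0)\le e^{-cH}. \tag{12}
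$$

Suppose $F$ decisions disagree with $\tilde r$. Let $d_k$ be one plus the number of decisions won by $k$, so that $\sum_k|d_k-\tilde r_k|\le2F$. As in Coppersmith, Fleischer and Rudra (2010), sorting minimizes $\sum_k|d_k-\hat r_k|$ over permutations. Hence $\sum_k|\hat r_k-\tilde r_k|\le4F$.

The number of discordant pairs of two permutations is at most their $\ell_1$ distance (Diaconis and Graham, 1977). Therefore $n\,\mathbb E\,\mathsf K(\hat r,r)$ is at most the sum over pairs of
$$
\mathrm{cost}_{ij}=\mathbb P(Z\le0)+4\,\mathbb P(\text{the decision disagrees with }\tilde r). \tag{13}
$$

**Comparing $Y$ with $Z$.** Let $\Delta\le C_1\varepsilon$, and condition on first three batches for which the conclusion of Lemma D.2 holds. Exchanging the labels $i,j$ preserves $Q$ and negates $\phi_{\hat\pi}$, so $\int\phi_{\hat\pi}dQ=0$. By (7),
$$
\mathbb EY=(1+O(\zeta))\,f\Delta I/2,\qquad\operatorname{Var}Y=(1+O(\zeta))\,fI. \tag{14}
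$$

For $j\le k<i$, the skill vectors defining $I_{k,k+1}$ and $I$ differ by at most $\Delta$ in each coordinate, after a relabeling that matches the two pairs. Every stage probability and conditional variance therefore changes by a factor $1+O(\Delta)$. Thus $I_{k,k+1}=(1+O(\Delta))I$, and $\mathbb EZ=(1+O(\Delta))f\Delta I/2$.

Also $\ell_i-\ell_j=\phi+O(\Delta v)$. It follows that $Z$ satisfies (14) as well, and that
$$
\mathbb E(Y-Z)^2\le C\zeta^2(1+z^2)I. \tag{15}
$$
For small $\varepsilon$, Bernstein's inequality and (14) give
$$
\max\{\mathbb P(Y\le0),\,\mathbb P(Z\le0)\}\le e^{-(1-\delta)z^2/2}. \tag{16}
$$

**Pairs outside $\mathcal C$.** If $\Delta>C_1\varepsilon$, then (4), (8) and (12) give $\mathrm{cost}_{ij}\le C_\delta e^{-c_\delta H}$. If $\Delta\le C_1\varepsilon$, then $z^2\ge cH$ and $D\ge cH$. The same bound follows from (4), Lemma D.2 and (16).

**Pairs in $\mathcal C$.** Take $\kappa$ large in terms of $\varepsilon$. Then $\Delta\le C_1\varepsilon$ and $g\le\varepsilon^2D$. By (3), $|\hat b_i-\hat b_j|\le C\varepsilon^2D$, except with probability $C_\delta e^{-c_\delta D}$. Hence, except with probability $C_\delta e^{-c_\delta I}$, the conclusion of Lemma D.2 holds and the pair is tested.

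These constants do not depend on $\kappa$, while $I\ge\kappa$ and $z^2\le I/\kappa^2$. For large $\kappa$, the exceptional event thus contributes at most $\frac\delta2\Phi(-z)$ to (13).

Choose $z_0$, depending only on $\delta$, such that
$$
9e^{-(1-\delta)z^2/2}\le\Phi(-(1-\delta)z)\qquad\text{for all }z\ge z_0.
$$
For $z\ge z_0$, (16) bounds the rest of (13) by $\Phi(-(1-\delta)z)$.

For $z<z_0$, Berry–Esseen gives $\mathbb P(Z\le0)\le\Phi(-(1-\delta)z)+C/\sqrt\kappa$. A disagreement requires $|Z|\le\sqrt{\zeta I}$ or $|Y-Z|>\sqrt{\zeta I}$. By Berry–Esseen and (15), it has probability at most
$$
C\big(\sqrt\zeta+\kappa^{-1/2}+\zeta(1+z_0^2)\big).
$$
Choose $\varepsilon$ small and then $\kappa$ large, so that these errors contribute at most $\frac\delta2\Phi(-z_0)$.

In both cases $\mathrm{cost}_{ij}\le(1+\delta)\Phi(-(1-\delta)z)$. Summing (13) proves the upper bound.

### D.5 Evenly spaced skills

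Assume (1), $\beta\to0$ and $\Gamma\to\infty$, and keep $\delta$ fixed. Eventually every pair with skill gap at most $1/\kappa$ belongs to $\mathcal C$, by Lemma D.1. A pair $k<l$ outside $\mathcal C$ then has $l-k>m/(C_0\kappa)$. By (6), the pairs outside $\mathcal C$ with upper member $l$ contribute at most $C'me^{-c'D_l}$ to the second sum, where $c',C'$ depend only on $\delta,J,C_0$.

Fix $0<\eta<1/(C_0\kappa)$. If $l$ has any such pair, it also has $\lfloor\eta m\rfloor$ pairs in $\mathcal C$ with $l-k\le\eta m$. Each of these has $z_{kl}\le C\eta\sqrt{D_l}$. Their contribution to the first sum is at least
$$
\lfloor\eta m\rfloor\,\Phi\big(-C\eta\sqrt{D_l}\big).
$$
Choose $\eta$ with $C^2\eta^2<c'$. Since $D_l\ge c\Gamma\to\infty$, the ratio of the former contribution to the latter tends to zero uniformly in $l$. This completes the proof of Theorem 3.3. ∎
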